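# Nonconvex Regularization vs. Relaxation: A semidefinite hierarchy for statistical variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Chen and Linderoth proved that one semidefinite relaxation of $\ell_0$-penalized least squares dominates every minimax concave penalty (MCP) that keeps the regularized problem convex. Their theorem assumes a positive definite Gram matrix, and a single small eigenvalue can rule out every useful penalty. We remove both restrictions. Their relaxation is the first level of a hierarchy of semidefinite programs, whose $r$-th level has size $p^{O(r)}$ for $p$ predictors. For every design and every MCP, we show that level $r$ reaches the global minimum of the regularized problem up to a factor $1-O(\nu/r)$. Here $\nu$ measures nonconvexity: it vanishes in the convex case, and it is at most the number of negative eigenvalues that the penalty can create. No bound on the coefficients or on the condition number is needed. We deduce bounds on the gap to the $\ell_0$ optimum that ignore any fixed number of small or zero eigenvalues. The rate $\nu/r$ is tight for the hierarchy. Neither the rank-one relaxations of any order nor the convex hulls of blocks of $o(p)$ variables satisfy such a bound.

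**Keywords** Sparse linear regression · perspective relaxation · semidefinite programming · minimax concave penalty · lift-and-project

**Mathematics Subject Classification** 90C22, 90C26, 90C47, 62J07

## 1 Introduction

This paper concerns lower bounds for best subset selection in its penalized form,

$$
\zeta_{L0}:=\min_b\ f(b)+\lambda\|b\|_0,\qquad f(b):=\tfrac12\|Xb-y\|_2^2. \tag{$L_0$}
$$

The data are $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$ and $\lambda>0$, and $\|b\|_0$ counts the nonzero entries of $b$. We write $Q:=X^TX$ and $\zeta_{LS}:=\min_b f(b)$.

Statisticians usually replace the cardinality term by a continuous penalty, such as the lasso [26] or the minimax concave penalty (MCP) [29]. The MCP has a concavity parameter $\delta_i\ge0$ for each coordinate. Every choice of $\delta$ gives a regularized problem whose optimal value $\zeta(\delta)$ is a lower bound on $\zeta_{L0}$. The bound improves as $\delta$ grows, but the problem is convex only while $Q\succeq\operatorname{diag}(\delta)$. Dong, Chen and Linderoth [11] identified these convex problems with perspective relaxations [14]. Their main theorem says that, for $Q\succ0$, a single semidefinite program attains the best of these bounds; see also [30]. The convexity requirement is severe. If $X$ has one null vector without zero entries, then only $\delta=0$ is allowed. Atamtürk and Gómez [2] report that several standard data sets are in or near this situation.

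Later work has clarified and strengthened the relaxation of [11]. It is equivalent to Shor's relaxation [17] and, for sparse ridge regression, to the sparsity-cone relaxation [19]. Stronger relaxations come from rank-one convexification [2] and from convex hulls of small blocks of variables [15, 18]. The full convex hull has a description in terms of a polytope with exponentially many vertices [28]. Compact exact or nearly exact formulations are known for structured matrices $Q$, such as low-rank, tree-structured or banded ones [7, 12]. For general designs, we know of no earlier result that compares a polynomial-size relaxation with the bounds $\zeta(\delta)$ beyond the convex range to arbitrary relative accuracy.

Our goal is to make this comparison. In Section 2 we define a measure of nonconvexity $\nu(\delta)$, which is at most the number of negative eigenvalues of $Q-\operatorname{diag}(\delta)$. We also apply the Sherali–Adams construction [23] to the indicator variables, obtaining bounds $\zeta_1\le\zeta_2\le\dots\le\zeta_{L0}$, where $\zeta_1$ is the bound of [11]. Section 3 interprets feasible solutions as conditional moments. In Section 4 we prove the main result, Theorem 3: for all data, all $\delta\ge0$ and all $r\ge1$,

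$$
\zeta_r-\zeta_{LS}\ \ge\ \Bigl(1-\frac{150\,\nu(\delta)}{r}\Bigr)\bigl(\zeta(\delta)-\zeta_{LS}\bigr). \tag{1}
$$

The case $r=1$, $\nu(\delta)=0$ is the dominance statement of [11]. As in that case, the relaxation does not depend on $\delta$, so one program competes with all penalties at once. We then bound the gap to $\zeta_{L0}$ in terms of the $(k+1)$-st smallest eigenvalue of $Q$. Section 5 shows that the rate in (1) is tight, and that the rank-one and block relaxations do not satisfy (1).

The proof builds on rounding by conditioning, due to Barak, Raghavendra and Steurer [3] and Guruswami and Sinop [16], who obtained guarantees for graph problems in terms of higher eigenvalues. Their variables are bounded, and the argument spends a bounded amount of variance or entropy. A heavy-tailed version appears in [1]. In our problem only the indicators can be conditioned on, and the objective gives no control of the coefficients along the null space of $X$. We therefore measure variance in a random quadratic form that is built during the rounding. To control this form we adapt the leave-one-out leverage argument of Forster and Warmuth [13], and the barrier method of Batson, Spielman and Srivastava [4] in the randomized form of [25].

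Few bad eigenvalues have also been exploited in other ways. Vavasis [27] approximates quadratic programs with a fixed number of negative eigenvalues; see [8] for mixed-integer programs and [21] for an application to concave penalties. His algorithm treats one objective at a time, and its error is relative to the range of the objective on a bounded region. Kelner, Koehler, Meka and Rohatgi [20] give statistical guarantees for random designs whose covariance has few outlying eigenvalues.

We write $[p]=\{1,\dots,p\}$, $x_+=\max\{x,0\}$ and $\langle A,B\rangle=\operatorname{tr}(AB^T)$. The vector of ones is $e$, and $e_i$ is a coordinate vector. For a symmetric matrix $A$, the spectral norm is $\|A\|$ and the principal submatrix on $J$ is $A_{JJ}$.

## 2 Convex Relaxations and Nonconvex Penalties

### 2.1 Minimax Concave Penalty, Optimal Perspective Relaxation, and Nonconvexity

Let $\phi(w):=1-(1-|w|)_+^2$. For $\delta\in\mathbb R^p_+$ put $D:=\operatorname{diag}(\delta)$ and $F:=(D/2\lambda)^{1/2}$. The MCP-regularized objective and its optimal value are

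$$
K(\delta,b):=f(b)+\lambda\sum_i\phi\bigl((Fb)_i\bigr),\qquad \zeta(\delta):=\inf_bK(\delta,b).
$$

The $i$-th penalty term equals $\sqrt{2\lambda\delta_i}\,|b_i|-\frac12\delta_ib_i^2$ if $\delta_ib_i^2\le2\lambda$, and $\lambda$ otherwise. Hence $\zeta(\delta)\le\zeta_{L0}$. Since $\phi$ is even, concave on $[0,\infty)$ and zero at $0$,

$$
K(t\delta,b)-\zeta_{LS}\ \ge\ \sqrt t\,\bigl(K(\delta,b)-\zeta_{LS}\bigr)\qquad(0\le t\le1). \tag{2}
$$

The relaxation of [11] is

$$
\begin{aligned}
\zeta_{SDP}:=\inf_{b,B,z}\ &\tfrac12\langle Q,B\rangle-y^TXb+\tfrac12y^Ty+\lambda e^Tz\\
\text{s.t. }\ &B\succeq bb^T,\qquad \begin{bmatrix}z_i&b_i\\ b_i&B_{ii}\end{bmatrix}\succeq0\quad\forall i.
\end{aligned}\tag{SDP}
$$

**Theorem 1** ([11, Theorem 4]). *Suppose $Q\succ0$, and let $\mathcal C=\{\delta\ge0: Q\succeq\operatorname{diag}(\delta)\}$. Optimal solutions of (SDP) and of its dual give $b^*$ and $\delta^*\in\mathcal C$ with*

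$$
\max_{\delta\in\mathcal C}K(\delta,b^*)=\zeta_{SDP}=\min_bK(\delta^*,b).
$$

The first equality implies that (SDP) dominates every penalty in $\mathcal C$, and this is the statement we extend. To measure how far $\delta$ lies outside $\mathcal C$, define its *nonconvexity*

$$
\nu(\delta):=\min\bigl\{\operatorname{tr}N\ :\ 0\preceq N\preceq I,\ \ Q\succeq D^{1/2}(I-N)D^{1/2}\bigr\}. \tag{3}
$$

**Proposition 1.** *We have $\nu(\delta)=0$ if and only if $Q\succeq D$. In general, $\nu(\delta)$ is at most the number of negative eigenvalues of $Q-D$. If all $\delta_i$ are positive, then $\nu(\delta)=\sum_j(1-\mu_j)_+$, where the $\mu_j$ are the eigenvalues of $D^{-1/2}QD^{-1/2}$.*

*Proof.* The first claim is immediate. Suppose all $\delta_i>0$, and put $\hat Q=D^{-1/2}QD^{-1/2}$. The positive part of $I-\hat Q$ is feasible in (3) and has trace $\sum_j(1-\mu_j)_+$. Let $P$ project onto its range. Every feasible $N$ satisfies $\operatorname{tr}N\ge\langle P,N\rangle\ge\langle P,I-\hat Q\rangle$, which proves the formula. The bound by the number of negative eigenvalues follows from Sylvester's law of inertia.

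For general $\delta\neq0$, let $J$ be its support. Minimizing $b^TQb$ over the coordinates outside $J$ gives a form $b_J^T\tilde Qb_J$ with $\tilde Q\succeq0$, and the minimizer can be chosen linear in $b_J$. So $\tilde Q-D_{JJ}$ has no more negative eigenvalues than $Q-D$. Apply the previous case to $\tilde Q$, and pad $N$ with zeros. ∎

*Remark 1.* Lower bounds in terms of $K(\delta,\cdot)$ cover other separable penalties too. Suppose $\rho(t)\le\lambda\mathbb 1_{t\ne0}$ and $\rho(t)+\frac12\delta_it^2$ is convex, with $\delta_i>0$. The chords from $0$ to $\pm\sqrt{2\lambda/\delta_i}$ show that $\rho$ lies below the MCP with parameter $\delta_i$.

### 2.2 A Hierarchy of Semidefinite Relaxations

A *pattern* is a map $\sigma:J\to\{0,1\}$ with $J\subseteq[p]$. We write $\operatorname{dom}\sigma=J$ and $|\sigma|=|J|$. To each pattern with $|\sigma|\le r$ we attach a matrix variable of order $p+1$,

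$$
M_\sigma=\begin{bmatrix}m_\sigma&b_\sigma^T\\ b_\sigma&B_\sigma\end{bmatrix}.
$$

We set $M_{\sigma\cup\tau}:=0$ if the patterns $\sigma$ and $\tau$ conflict, and we abbreviate $\sigma\cup\{i\mapsto a\}$ to $\sigma^{i,a}$. The relaxation of level $r\ge1$ is

$$
\begin{aligned}
\zeta_r:=\inf_M\ \ &\operatorname{val}(M):=\tfrac12\langle Q,B_\emptyset\rangle-y^TXb_\emptyset+\tfrac12y^Ty+\lambda\sum_im_{\emptyset^{i,1}}\\
\text{s.t. }\ &m_\emptyset=1,\qquad M_\sigma\succeq0\quad(|\sigma|\le r),\\
&M_\sigma=M_{\sigma^{i,0}}+M_{\sigma^{i,1}}\quad(|\sigma|<r,\ i\in[p]),\\
&(B_\sigma)_{ii}=0\quad\text{whenever }\sigma(i)=0.
\end{aligned}\tag{SDP$_r$}
$$

It has at most $(2p+1)^r$ blocks, and its feasible region does not depend on the data.

For comparison, let $\zeta_r^{\rm blk}$ be the value of (SDP) after adding, for every $J$ with $|J|\le r$, the constraint

$$
(b_J,B_{JJ},z_J)\in\overline{\operatorname{conv}}\bigl\{(x,xx^T,s):x\in\mathbb R^J,\ s\in\{0,1\}^J,\ x_i(1-s_i)=0\ \forall i\bigr\}. \tag{4}
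$$

This is the strongest relaxation obtainable by adding valid inequalities in $(b,B,z)$ that each involve at most $r$ predictors. For every $E\succeq0$, the vector $(0,E,0)$ is a recession direction of the set in (4). Indeed, for $E=vv^T$, place mass $\epsilon/2$ on each of $x=\pm v/\sqrt\epsilon$ and let $\epsilon\to0$.

**Proposition 2.** *We have $\zeta_{SDP}=\zeta_1\le\zeta_2\le\dots\le\zeta_p=\zeta_{L0}$, and $\zeta_r^{\rm blk}\le\zeta_r\le\zeta_{L0}$ for every $r$.*

*Proof.* Monotonicity is clear. Given $x\in\mathbb R^p$, let $M_\sigma=\binom1x\binom1x^T$ if $\sigma$ agrees with the indicator of the support of $x$, and $M_\sigma=0$ otherwise. This shows $\zeta_r\le\zeta_{L0}$.

Let $M$ be feasible, and put $b=b_\emptyset$, $B=B_\emptyset$ and $z_i=m_{\emptyset^{i,1}}$. For $|J|\le r$, the matrix $M_\emptyset$ is the sum of the $M_\sigma$ with $\operatorname{dom}\sigma=J$. Therefore $(b_J,B_{JJ},z_J)$ is a convex combination of the points in (4) with $x=(b_\sigma)_J/m_\sigma$ and $s=\sigma$, taken over $m_\sigma>0$, plus a direction $(0,E,0)$ with $E\succeq0$. So $\zeta_r\ge\zeta_r^{\rm blk}\ge\zeta_{SDP}$. Also $\zeta_p^{\rm blk}=\zeta_{L0}$.

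Finally, let $(b,B,z)$ be feasible in (SDP). Form $M_\emptyset$, and let $x^i$ be its column for predictor $i$. Put $M_{\emptyset^{i,1}}=x^i(x^i)^T/B_{ii}$, or $0$ if $B_{ii}=0$, and put $M_{\emptyset^{i,0}}=M_\emptyset-M_{\emptyset^{i,1}}$. By Schur complements this is feasible at level $1$, and $m_{\emptyset^{i,1}}\le z_i$. Hence $\zeta_1\le\zeta_{SDP}$. ∎

## 3 A Probabilistic Interpretation of the Hierarchy

Fix a feasible solution $M$ of (SDP$_r$). Call a pattern *live* if $m_\sigma>0$. For a live pattern define

$$
\beta_\sigma:=b_\sigma/m_\sigma,\qquad C_\sigma:=B_\sigma/m_\sigma-\beta_\sigma\beta_\sigma^T\succeq0.
$$

These play the roles of the mean and the covariance of the coefficients, given that the indicators agree with $\sigma$. Our rounding will return a point of the finite set

$$
\mathcal B(M):=\{\beta_\sigma:\sigma\text{ live},\ |\sigma|<r\}.
$$

For live $\sigma$ with $|\sigma|<r$, define also

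$$
z_i(\sigma):=\frac{m_{\sigma^{i,1}}}{m_\sigma},\qquad \bar z_i:=1-z_i,\qquad c(\sigma):=\frac{f(\beta_\sigma)-\zeta_{LS}+\frac12\langle Q,C_\sigma\rangle}{\lambda}+\sum_iz_i.
$$

Thus $\operatorname{val}(M)=\zeta_{LS}+\lambda c(\emptyset)$. We omit the argument $\sigma$ when it is clear.

To *query* the index $i$ at $\sigma$ is to draw an answer $a\in\{0,1\}$ with $\Pr(a=1)=z_i$ and move to $\sigma'=\sigma^{i,a}$. If $i\in\operatorname{dom}\sigma$, then $\sigma'=\sigma$. Put $u^i:=\beta_{\sigma^{i,1}}-\beta_{\sigma^{i,0}}$ if $0<z_i<1$, and $u^i:=0$ otherwise.

**Lemma 1.** *Let $\sigma'$ result from querying $i$ at a live pattern $\sigma$ with $|\sigma|<r$.*

*(a) $\beta_\sigma=\mathbf E\beta_{\sigma'}$ and $C_\sigma\succeq\mathbf EC_{\sigma'}+z_i\bar z_i\,u^i(u^i)^T$.*

*(b) If the answer is $0$, then entry $i$ of $\beta_{\sigma'}$ and row $i$ of $C_{\sigma'}$ vanish.*

*(c) If $|\operatorname{dom}\sigma\cup\operatorname{dom}\tau\cup\{i\}|\le r$, then $\mathbf E[m_{\sigma'\cup\tau}/m_{\sigma'}]=m_{\sigma\cup\tau}/m_\sigma$.*

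*(d) If $|\sigma|\le r-2$, then $\mathbf Ez(\sigma')=z(\sigma)$ and $\mathbf Ec(\sigma')\le c(\sigma)$.*

*Proof.* A positive semidefinite matrix with a zero diagonal entry has a zero row there. This gives (b). It also shows that $M_\sigma/m_\sigma-\mathbf E[M_{\sigma'}/m_{\sigma'}]$, which is the contribution of a child of mass zero, is positive semidefinite with zero first row. The covariance of $\beta_{\sigma'}$ is $z_i\bar z_iu^i(u^i)^T$, so (a) follows.

For (c), use $m_{\sigma\cup\tau}=m_{\sigma^{i,0}\cup\tau}+m_{\sigma^{i,1}\cup\tau}$ and $0\le m_{\sigma^{i,a}\cup\tau}\le m_{\sigma^{i,a}}$. The first part of (d) is a case of (c). The second part follows from (a) and the identity $\mathbf Ef(\beta_{\sigma'})=f(\beta_\sigma)+\frac12z_i\bar z_i(u^i)^TQu^i$. ∎

We now fix $\delta\ge0$. In the lemmas below, $N$ is a matrix with

$$
0\prec N\prec I,\qquad Q\succeq D^{1/2}(I-N)D^{1/2},\qquad\text{and we put}\quad \nu:=\operatorname{tr}N,\quad \Lambda:=N^{-1}-I\succ0. \tag{5}
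$$

It suffices to prove Theorems 2 and 3 under (5), with $\nu$ in place of $\nu(\delta)$. To see this, let $N^0$ be optimal in (3). Then $N=(1-2\epsilon)N^0+\epsilon I$ satisfies (5) for the least squares loss $f(b)+\frac\epsilon2b^TDb$. As $\epsilon\downarrow0$ with $M$ fixed, the set $\mathcal B(M)$ does not change, $\nu\to\nu(\delta)$, and $\operatorname{val}(M)$, $K(\delta,b)$ and $\zeta_{LS}$ tend to their original values.

The quantity to be bounded is

$$
g(\sigma):=\bigl(K(\delta,\beta_\sigma)-\zeta_{LS}\bigr)/\lambda.
$$

We track the part of the covariance selected by $N$, using

$$
S_\sigma:=NFC_\sigma FN,\qquad d^i:=NFu^i,\qquad v_i:=\bar z_i\,(S_{\sigma^{i,0}})_{ii},\qquad R(\sigma):=\langle\Lambda,S_\sigma\rangle+\sum_iv_i,
$$

where $v_i:=0$ if $\bar z_i=0$. For $A\succeq0$ let $\gamma_i(A):=z_i\bar z_i\,(d^i)^TAd^i$. By Lemma 1(a), a query at $i$ satisfies

$$
\mathbf E\langle A,S_{\sigma'}\rangle\le\langle A,S_\sigma\rangle-\gamma_i(A). \tag{6}
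$$

The next lemma compares $g$ with $c$. The term $-R$ in (8) will later pay for the terms $\gamma_i(A)$.

**Lemma 2.** *Let $\sigma$ be live with $|\sigma|<r$. For every $A\succ0$ and $\theta>0$,*

$$
R+\sum_iz_i\le c, \tag{7}
$$

$$
g\le c-R+\frac1\theta\sum_iz_i\gamma_i(A)+\sum_i\bar z_i\min\{1,\theta(A^{-1})_{ii}\}. \tag{8}
$$

*Proof.* Put $W_\sigma=(I-N)FC_\sigma F(I-N)$. Since $I-N=(I-N)^2+N\Lambda N$, condition (5) gives

$$
\frac1{2\lambda}\langle Q,C_\sigma\rangle\ge\operatorname{tr}W_\sigma+\langle\Lambda,S_\sigma\rangle.
$$

By Lemma 1(b), $W$ and $S$ have the same $(i,i)$ entry at $\sigma^{i,0}$ whenever that pattern is live. Let $x_i=((I-N)Fu^i)_i$. Lemma 1(a) then gives $(W_\sigma)_{ii}\ge v_i+z_i\bar z_ix_i^2$. Hence

$$
c-R\ge\frac{f(\beta_\sigma)-\zeta_{LS}}\lambda+\sum_i\bigl(z_i+z_i\bar z_ix_i^2\bigr), \tag{9}
$$

which proves (7).

Let $w_i=(F\beta_\sigma)_i$. If $\bar z_i>0$, then Lemma 1(a) and (b) give $w_i=z_i(Fu^i)_i=z_i(x_i+d^i_i)$. From $(1-|w_i|)_+^2\ge2\bar z_i(1-|w_i|)-\bar z_i^2$ and $2|x_i|\le1+x_i^2$ we obtain, in all cases,

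$$
\phi(w_i)\le z_i^2+2\bar z_i|w_i|\le z_i+z_i\bar z_ix_i^2+2z_i\bar z_i|d^i_i|.
$$

We also have $\phi(w_i)\le1=z_i+\bar z_i$. Together with (9), these bounds give

$$
g\le c-R+\sum_i\bar z_i\min\{1,2z_i|d^i_i|\}.
$$

By Cauchy–Schwarz, $|d^i_i|^2\le(A^{-1})_{ii}\,(d^i)^TAd^i$. Therefore $2z_i|d^i_i|\le\theta^{-1}z_i^2(d^i)^TAd^i+\theta(A^{-1})_{ii}$, and (8) follows. ∎

## 4 Randomized Rounding by Conditioning

### 4.1 Independent Queries and an Additive Bound

Fix a live pattern $\sigma_1$, a matrix $A_0\succeq0$, a probability vector $\pi$ with positive entries, and a number of rounds $\ell\ge1$. Let

$$
\omega_t:=\frac{2t}{\ell(\ell+1)}\qquad(t=1,\dots,\ell),
$$

so that $\sum_t\omega_t=1$. Start with $G_0=A_0$. Round $t$ leads from $\sigma_t$ to $\sigma_{t+1}$ as follows.

1. Put $A_t=G_{t-1}+\omega_t\Lambda\succ0$. Draw $j_t\sim\pi$, independently of the past.
2. In the *plain* process, query $j_t$ and put $\Gamma_t=\sum_i\pi_i\gamma_i(A_t)$. In the *greedy* process, query both $j_t$ and an index maximizing $\gamma_i(A_t)$, and put $\Gamma_t=\max_i\gamma_i(A_t)$. All $\gamma_i$ are evaluated at $\sigma_t$.
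3. Put $a_t=e_{j_t}/\sqrt{\pi_{j_t}}$ if the answer at $j_t$ is $0$, and $a_t=0$ otherwise. Put $G_t=A_t+\omega_ta_ta_t^T$.

We require $|\sigma_1|+\ell\le r$ for the plain process and $|\sigma_1|+2\ell\le r$ for the greedy process. Lemma 1(d) then gives $\mathbf Ec(\sigma_t)\le c(\sigma_1)$ for $t\le\ell$. Let $\psi(x):=x/(1+x)$.

**Lemma 3.** *Both processes satisfy*

$$
\mathbf E\sum_t\bigl(\Gamma_t-\omega_tR(\sigma_t)\bigr)\le\langle A_0,S_{\sigma_1}\rangle, \tag{10}
$$

$$
\mathbf E\sum_t\omega_t\sum_i\pi_i\,\bar z_i(\sigma_t)\,\psi\Bigl(\frac{\omega_t(A_t^{-1})_{ii}}{\pi_i}\Bigr)\le\frac{6\nu}{\ell+1}. \tag{11}
$$

*Proof.* Write $S_t=S_{\sigma_t}$, and let $\mathbf E_t$ denote expectation given the first $t-1$ rounds. Given the indices queried in round $t$, each outcome $\sigma'$ has probability $m_{\sigma'}/m_{\sigma_t}$, whatever the order of the queries. So we may make either query first. By (6), the other query cannot increase $S$ in expectation. This gives

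$$
\mathbf E_t\langle A_t,S_{t+1}\rangle\le\langle A_t,S_t\rangle-\Gamma_t,\qquad \mathbf E_t\bigl[a_t^TS_{t+1}a_t\bigr]\le\sum_iv_i(\sigma_t).
$$

Consequently

$$
\mathbf E_t\langle G_t,S_{t+1}\rangle\le\langle G_{t-1},S_t\rangle-\Gamma_t+\omega_tR(\sigma_t).
$$

Summing over $t$ and using $\langle G_\ell,S_{\ell+1}\rangle\ge0$ proves (10).

For (11), we first show that $a_1,\dots,a_\ell$ are exchangeable. Condition on $j_1,\dots,j_\ell$, and let $\tau$ be a pattern on $J=\{j_1,\dots,j_\ell\}$. By Lemma 1(c) and the restriction on $\ell$, the ratio $m_{\sigma\cup\tau}/m_\sigma$ is a martingale along the queries. Its final value is the indicator that the answers on $J$ equal $\tau$. That event therefore has probability $m_{\sigma_1\cup\tau}/m_{\sigma_1}$, which does not depend on the order of the $j_t$. Exchangeability follows. We also have $\mathbf Ea_ta_t^T\preceq I$.

The expectation of the inner sum in (11) is $\Psi_t:=\mathbf E\,\psi(\omega_ta_t^TA_t^{-1}a_t)$. For $s\le t$, the Sherman–Morrison formula gives

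$$
\omega_sa_s^TG_t^{-1}a_s=\psi\bigl(\omega_sa_s^T(G_t-\omega_sa_sa_s^T)^{-1}a_s\bigr).
$$

Exchanging $a_s$ and $a_t$ turns $G_t-\omega_sa_sa_s^T$ into $A_t+(\omega_t-\omega_s)a_sa_s^T\preceq(t/s)A_t$. Since $\psi$ is increasing and concave with $\psi(0)=0$,

$$
\mathbf E\bigl[\omega_sa_s^TG_t^{-1}a_s\bigr]\ge\mathbf E\,\psi\bigl((s/t)^2\,\omega_ta_t^TA_t^{-1}a_t\bigr)\ge(s/t)^2\,\Psi_t.
$$

Put $\alpha=\sum_{s\le t}\omega_s$ and $\Delta=\sum_{s\le t}\omega_sa_sa_s^T$. Then $G_t\succeq\Delta+\alpha\Lambda$ and $\mathbf E\Delta\preceq\alpha I$. The function

$$
\Delta\mapsto\operatorname{tr}\bigl[\Delta(\Delta+\alpha\Lambda)^{-1}\bigr]=p-\alpha\operatorname{tr}\bigl[\Lambda(\Delta+\alpha\Lambda)^{-1}\bigr]
$$

is concave and increasing on the positive semidefinite cone. We sum over $s\le t$, use $\sum_{s\le t}(s/t)^2\ge t/3$, and apply Jensen's inequality:

$$
\frac t3\Psi_t\le\mathbf E\operatorname{tr}\bigl[\Delta(\Delta+\alpha\Lambda)^{-1}\bigr]\le\operatorname{tr}(I+\Lambda)^{-1}=\nu.
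$$

Hence $\sum_t\omega_t\Psi_t\le6\nu/(\ell+1)$. ∎

In the plain process the matrices $A_t$ are needed only for the analysis. We thus obtain a rounding procedure that makes no reference to $\delta$.

> **Algorithm 1.** Randomized rounding for (SDP$_r$).
>
> *Input:* a feasible solution $M$.
>
> 1. Draw $t\in[r]$ with probability $2t/(r(r+1))$.
> 2. Starting from the empty pattern, query $t-1$ independent uniform indices.
> 3. Return $\hat\beta=\beta_\sigma$, where $\sigma$ is the pattern reached.

**Theorem 2.** *Let $X$ and $y$ be arbitrary, and let $M$ be feasible in (SDP$_r$). For every $\delta\in\mathbb R^p_+$, the output of Algorithm 1 satisfies*

$$
\mathbf E\,K(\delta,\hat\beta)\le\operatorname{val}(M)+\frac{12\,\nu(\delta)}{r+1}\,\lambda p.
$$

*Proof.* Assume (5). Run the plain process with $\sigma_1=\emptyset$, $A_0=0$, $\pi=e/p$ and $\ell=r$. Apply (8) at $\sigma_t$ with $A=A_t$ and $\theta=p\omega_t$. Since $z_i\le1$ and $\min\{1,x\}\le2\psi(x)$,

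$$
\omega_tg(\sigma_t)\le\omega_tc(\sigma_t)+\Gamma_t-\omega_tR(\sigma_t)+2p\,\omega_t\sum_i\pi_i\bar z_i\,\psi\Bigl(\frac{\omega_t(A_t^{-1})_{ii}}{\pi_i}\Bigr).
$$

Sum over $t$ and take expectations. Lemma 3 gives $\mathbf E\sum_t\omega_tg(\sigma_t)\le c(\emptyset)+12\nu p/(r+1)$, which is the claim. ∎

For $r=1$ the algorithm returns $b_\emptyset$. Theorem 2 thus contains the inequality $\max_{\delta\in\mathcal C}K(\delta,b^*)\le\zeta_{SDP}$ of Theorem 1.

### 4.2 Adaptive Queries and a Multiplicative Bound

When good models are sparse, $\lambda p$ is far larger than $\zeta_{L0}-\zeta_{LS}$. To remove the factor $p$, we let the queries depend on $\delta$. Put

$$
g^*:=\min\{g(\sigma):\sigma\text{ live},\ |\sigma|<r\}.
$$

**Lemma 4.** *Suppose $g^*>0$. Let $\sigma$ be live, let $\ell\ge1$ satisfy $|\sigma|+2\ell\le r$, and let $A\succ0$. Then*

$$
g^*\le c(\sigma)+\frac{2\langle A,S_\sigma\rangle}{\ell+1}+\frac{6\nu}{\ell+1}\Bigl(g^*+\sum_i\min\{1,g^*(A^{-1})_{ii}\}\Bigr).
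$$

*Proof.* Let $\Omega$ denote the last sum. Run the greedy process with

$$
\sigma_1=\sigma,\qquad A_0=\frac2{\ell+1}A,\qquad \pi_i=\frac{\min\{1,g^*(A^{-1})_{ii}\}}\Omega.
$$

Fix a round $t$, and write $h_i=\omega_t(A_t^{-1})_{ii}$. We claim that, at $\sigma_t$,

$$
\omega_t(g^*-c+R)\le\Gamma_t+\omega_t\sum_i\bar z_i\min\{1,g^*h_i\}. \tag{12}
$$

If $\sum_iz_i>g^*$, the left side is negative by (7). Otherwise $\sum_iz_i\gamma_i(A_t)\le g^*\Gamma_t$, and (12) follows from $g^*\le g$ and (8) with $\theta=g^*\omega_t$.

Since $A_t\succeq A_0\succeq\omega_tA$, we have $\min\{1,g^*h_i\}\le\Omega\pi_i$. Put $x=h_i/\pi_i$. Then

$$
\min\{1,g^*h_i\}\le\pi_i\min\{\Omega,g^*x\}\le\pi_i(\Omega+g^*)\psi(x).
$$

The last step averages $\Omega$ and $g^*x$ with weights $x/(1+x)$ and $1/(1+x)$. Insert this bound into (12), sum over $t$, take expectations, and apply Lemma 3. ∎

To use Lemma 4, we need a matrix $A$ for which $\langle A,S_\sigma\rangle$ is small and $A^{-1}$ has small trace outside a few coordinates. A barrier argument constructs one with $O(\nu)$ queries on average.

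**Lemma 5.** *Suppose $c(\emptyset)<g^*$, and let $1\le\ell'<r$. There is a random triple $(\sigma,A,L)$, with $\sigma$ live, $|\sigma|\le\ell'$, $A\succ0$ and $L\subseteq[p]$, such that*

$$
\mathbf Ec(\sigma)\le c(\emptyset),\qquad \mathbf E(p-|L|)\le2g^*,\qquad \mathbf E\langle A,S_\sigma\rangle\le7\nu g^*.
$$

*Moreover, with probability at least $1-6\nu/\ell'$,*

$$
c(\sigma)\ge g^*\qquad\text{or}\qquad\sum_{i\in L}(A^{-1})_{ii}\le2. \tag{13}
$$

*Proof.* We maintain a pattern $\sigma$, a matrix $A\succ0$ and a number $\eta>0$, starting from $\sigma=\emptyset$, $A=\nu\Lambda$ and $\eta=\nu$. The set $L$ consists of the indices $i$ that have had $z_i\le\frac12$ at every pattern visited, including the current one. Put

$$
Y=(A^{-1})_{LL},\qquad H=(Y^{-1}+\eta I)^{-1},
$$

with $\|H\|=\operatorname{tr}H=0$ if $L=\emptyset$. We keep the invariant $\operatorname{tr}H\le1$.

The trace of $H$ is the sum of $\xi/(1+\eta\xi)$ over the eigenvalues $\xi$ of $Y$. By interlacing, it does not increase when indices leave $L$. For $L=[p]$ the initial values give $H=N/\nu$. So the invariant holds at the start.

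We stop as soon as $c(\sigma)\ge g^*$, or $\eta\|H\|\le\frac12$, or $\ell'$ steps have been made. In a step, we choose each $j\in L$ with probability $H_{jj}$ and query it. With the remaining probability we do nothing. If the answer is $0$, we update

$$
A\leftarrow A+\frac{e_je_j^T}{H_{jj}},\qquad \eta\leftarrow\eta-s_j,\qquad\text{where}\quad s_j:=\frac{(H^2)_{jj}}{3H_{jj}\operatorname{tr}H^2}.
$$

After either answer we update $L$.

We check the invariant. From $(H^2)_{jj}\le\|H\|H_{jj}$ we get $s_j\|H\|\le\frac13$. As $\eta\|H\|>\frac12$, the number $\eta$ stays positive. The matrix $Y^{-1}$ is a Schur complement of $A$, so the update of $A$ adds $e_je_j^T/H_{jj}$ to it. This changes $H$ to

$$
\tilde H=H-\frac{He_je_j^TH}{2H_{jj}},\qquad 0\prec\tilde H\preceq H.
$$

After the update of $\eta$, the trace is

$$
\operatorname{tr}(\tilde H^{-1}-s_jI)^{-1}\le\operatorname{tr}\tilde H+\frac{s_j\operatorname{tr}H^2}{1-s_j\|H\|}\le\operatorname{tr}H-\frac{(H^2)_{jj}}{2H_{jj}}+\frac32s_j\operatorname{tr}H^2=\operatorname{tr}H.
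$$

In each step the expected decrease of $\eta$ is $\sum_{j\in L}H_{jj}\bar z_js_j\ge\frac16$. Since $\eta$ starts at $\nu$ and stays positive, the number $T$ of steps satisfies $\mathbf ET\le6\nu$. Thus $\Pr(T=\ell')\le6\nu/\ell'$. If $T<\ell'$, then $c(\sigma)\ge g^*$ or $\eta\|H\|\le\frac12$. In the second case $Y=H(I-\eta H)^{-1}\preceq2H$, so $\operatorname{tr}Y\le2$. This proves (13).

It remains to bound the three expectations. Along the steps, $c$ is a supermartingale and each $z_i$ is a nonnegative martingale, by Lemma 1(d). The first bound follows. The maximal inequality gives $\Pr(i\notin L)\le2z_i(\emptyset)$, and then (7) gives the second bound.

Initially $\langle A,S_\sigma\rangle\le\nu R(\emptyset)\le\nu g^*$. By (6) and (7), each step increases this quantity in expectation by at most $\sum_{j\in L}v_j\le R\le c<g^*$. Hence its final expectation is at most $\nu g^*+g^*\mathbf ET\le7\nu g^*$. ∎

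We can now prove the main result.

**Theorem 3.** *Let $X$ and $y$ be arbitrary, let $r\ge1$, and let $M$ be feasible in (SDP$_r$). For every $\delta\in\mathbb R^p_+$,*

$$
\Bigl(1-\frac{150\,\nu(\delta)}r\Bigr)\Bigl(\min_{b\in\mathcal B(M)}K(\delta,b)-\zeta_{LS}\Bigr)\le\operatorname{val}(M)-\zeta_{LS}.
$$

*In particular, (1) holds.*

*Proof.* Assume (5). We must show $(1-150\nu/r)g^*\le c(\emptyset)$. We may suppose $c(\emptyset)<g^*$, and then $g^*>0$.

First let $r\le2$. The claim is trivial if $\nu\ge1$. If $\nu<1$, then $N\preceq\nu I$ gives $Q\succeq(1-\nu)D$. Theorem 2, applied to $(1-\nu)\delta$, and (2) give $\sqrt{1-\nu}\,g^*\le c(\emptyset)$. This suffices.

Now let $r\ge3$. Put $\ell=\lfloor r/3\rfloor$ and $\ell'=r-2\ell$, and take $(\sigma,A,L)$ from Lemma 5. For every outcome,

$$
g^*\le c(\sigma)+\frac{2\langle A,S_\sigma\rangle}{\ell+1}+\frac{6\nu}{\ell+1}\bigl(3g^*+p-|L|\bigr)+g^*\,\mathbb 1_{\text{(13) fails}}.
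$$

This is trivial if (13) fails or if $c(\sigma)\ge g^*$. In the remaining case it follows from Lemma 4. Taking expectations,

$$
g^*\le c(\emptyset)+\nu g^*\Bigl(\frac{14+30}{\ell+1}+\frac6{\ell'}\Bigr).
$$

Both $\ell+1$ and $\ell'$ are at least $r/3$, so the last factor is at most $150/r$.

Finally, (1) follows by taking the infimum over $M$ when $150\nu(\delta)\le r$. Otherwise it holds because $\zeta_r\ge\zeta_{LS}$. ∎

Theorem 3 also bounds the gap to the $\ell_0$ optimum.

**Corollary 1.** *Suppose the columns of $X$ have unit norm, and let $\mu_1\le\dots\le\mu_p$ be the eigenvalues of $Q$. For every $t\in(0,1]$,*

$$
\zeta_r-\zeta_{LS}\ \ge\ \sqrt t\,\Bigl(1-\frac{150}r\sum_j\bigl(1-\mu_j/t\bigr)_+\Bigr)\bigl(\zeta_{L0}-\zeta_{LS}\bigr).
$$

*In particular, the factor multiplying $\zeta_{L0}-\zeta_{LS}$ may be taken to be*

$$
\sqrt{\min\{1,\mu_{k+1}\}}\,\Bigl(1-\frac{150k}r\Bigr)\quad(0\le k<p),\qquad\text{or}\qquad 1-\frac{75}r\sum_j|\mu_j-1|.
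$$

*Proof.* We use the identity $\zeta(e)=\zeta_{L0}$ of Soubies, Blanc-Féraud and Aubert [24], for which we include a short proof. Given $b$, let $q_i=\min\{1,|b_i|/\sqrt{2\lambda}\}$. Independently for each $i$, set $\tilde b_i=b_i/q_i$ with probability $q_i$, and $\tilde b_i=0$ otherwise. Then

$$
\mathbf E\bigl[f(\tilde b)+\lambda\|\tilde b\|_0\bigr]=f(b)+\sum_{i:\,b_i\ne0}\Bigl(\frac{b_i^2(1-q_i)}{2q_i}+\lambda q_i\Bigr)=K(e,b).
$$

This proves the identity. By (2), $\zeta(te)-\zeta_{LS}\ge\sqrt t\,(\zeta_{L0}-\zeta_{LS})$. Now apply (1) with $\delta=te$, and use Proposition 1; a nonpositive factor needs no proof. The special cases are $t=\min\{1,\mu_{k+1}\}$ and $t=1$, where the latter uses $\sum_j\mu_j=p$. ∎

*Remark 2.* The proof is constructive. Choose $b\in\mathcal B(M)$ minimizing $K(e,b)$, and round it as above. The inequality of Corollary 1 then holds with $\operatorname{val}(M)$ in place of $\zeta_r$, and with the expected objective value of $\tilde b$ in place of $\zeta_{L0}$.

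## 5 Tightness Results

We first show that the constant $150$ in (1) cannot be replaced by any number below $1$. The same example separates (SDP$_r$) from the rank-one relaxations of [2]. For problem ($L_0$), the strongest of these adds to (SDP) the constraints

$$
\min\Bigl\{1,\sum_{i\in J}z_i\Bigr\}B_{JJ}\succeq b_Jb_J^T\qquad\text{for all }J\subseteq[p].
$$

Call its value $\zeta^{\rm R1}$.

**Proposition 3.** *For $1\le k<p$ there are data and a vector $\delta$ with $\zeta_{LS}=0$, $\nu(\delta)=k$ and $\zeta(\delta)=\zeta_{L0}=\lambda(p-k)$, such that*

$$
\zeta_r\le\lambda p\Bigl(1-\frac kr\Bigr)\quad\text{for all }r\ge k,\qquad \zeta^{\rm R1}\le\frac{\lambda p}{k+1}.
$$

*Proof.* Identify a polynomial with its vector of values at $1,\dots,p$. Let $\mathcal V$ be the space of polynomials of degree less than $k$. Let $\mathcal A=\hat b+\mathcal V$ be the set of monic polynomials of degree $k$, and let $\Pi$ project onto $\mathcal V^\perp$. For large $\theta$, take

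$$
X=\sqrt\theta\,\Pi,\qquad y=X\hat b,\qquad \delta=\theta e.
$$

Then $f(b)=\frac\theta2\operatorname{dist}(b,\mathcal A)^2$ and $\nu(\delta)=k$. A polynomial with $k$ roots in $[p]$ shows $\zeta_{L0}\le\lambda(p-k)$.

Suppose $K(\delta,b)<\lambda(p-k)$. Then $k+1$ entries of $b$ are smaller than $\sqrt{2\lambda/\theta}$ in absolute value, and $\operatorname{dist}(b,\mathcal A)^2\le2\lambda p/\theta$. This is impossible for large $\theta$, because the projection of $\mathcal A$ onto any $k+1$ coordinates is an affine space that avoids the origin. Hence $\zeta(\delta)=\zeta_{L0}=\lambda(p-k)$.

We now build a feasible solution of level $r\ge k$. Fix $\epsilon\in(0,1)$, and consider a random string in $\{0,1\}^r$. With probability $1-\epsilon$ it is uniform among the strings with exactly $k$ zeros, and otherwise it is uniform among those with at most $k$ zeros. Let $q_j$ be the probability that $j$ given positions are all zero.

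For $Z\subseteq[p]$ with $|Z|\le k$, choose $b^Z\in\mathcal A$ vanishing on $Z$, and let $P_Z$ project onto $\mathcal V_Z=\{v\in\mathcal V:v_Z=0\}$. With numbers $t_0,\dots,t_k$ to be chosen, put

$$
Y_Z=q_{|Z|}\begin{bmatrix}1\\ b^Z\end{bmatrix}\begin{bmatrix}1\\ b^Z\end{bmatrix}^T+t_{|Z|}\begin{bmatrix}0&0\\0&P_Z\end{bmatrix}.
$$

Put $Y_Z=0$ for $|Z|>k$. For a pattern with zeros on $Z$ and ones on $O$, define

$$
M_\sigma=\sum_{J\subseteq O}(-1)^{|J|}Y_{Z\cup J}.
$$

The identities $M_\sigma=M_{\sigma^{i,0}}+M_{\sigma^{i,1}}$ hold by construction, and $M_\sigma=0$ if $|Z|>k$.

Let $|Z|\le k$. By inclusion–exclusion, $m_\sigma$ is the probability that the string has zeros in $|Z|$ given positions and ones in $|O|$ others. It is therefore positive. Since $b^{Z\cup J}-b^Z\in\mathcal V_Z$ and $\mathcal V_{Z\cup J}\subseteq\mathcal V_Z$, we can write

$$
M_\sigma=\begin{bmatrix}1&0\\ b^Z&I\end{bmatrix}\begin{bmatrix}m_\sigma&w^T\\ w&t_{|Z|}P_Z+E\end{bmatrix}\begin{bmatrix}1&0\\ b^Z&I\end{bmatrix}^T.
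$$

Here $w\in\mathcal V_Z$, the symmetric matrix $E$ has range in $\mathcal V_Z$, and neither depends on $t_0,\dots,t_{|Z|}$. It follows that $(B_\sigma)_{ii}=0$ for $i\in Z$. Choosing $t_k,t_{k-1},\dots,t_0$ large enough, in this order, makes every $M_\sigma$ positive semidefinite.

The range of $M_\emptyset$ lies in the kernel of $[-y\ \ X]$. Therefore

$$
\operatorname{val}(M)=\lambda p(1-q_1)\le\lambda p\bigl(1-(1-\epsilon)k/r\bigr).
$$

Letting $\epsilon\to0$ gives the bound on $\zeta_r$.

For $\zeta^{\rm R1}$, take $b=\hat b$, $B=\hat b\hat b^T+tP_\emptyset$ and $z=e/(k+1)$. The constraints with $|J|>k$ follow from $B\succeq bb^T$. For $1\le|J|\le k$, polynomial interpolation gives $(P_\emptyset)_{JJ}\succ0$, so the remaining constraints hold for large $t$. The objective value is $\lambda p/(k+1)$. ∎

Letting $p\to\infty$ shows that the error terms in Theorems 2 and 3 are both optimal up to absolute constants. We next show that the block relaxation fails to satisfy (1), even with one negative eigenvalue.

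**Proposition 4.** *Let $p=q+1$, and let $s$ be an integer with $1\le s\le q/2$. There are data and a vector $\delta$ with*

$$
\nu(\delta)\le1,\qquad \zeta(\delta)=\zeta_{L0}=\tfrac12,\qquad \zeta_s^{\rm blk}\le5\sqrt{s/q}.
$$

*For these data, $\zeta_{300}\ge\frac14$.*

*Proof.* Let $t=\sqrt{q/s}$ and $\lambda=\frac12$. Take

$$
a=(1,\dots,1,t)^T,\qquad f(b)=\tfrac12\|b\|_2^2+\tfrac12(a^Tb-1)^2,\qquad \delta=(1,\dots,1,t^2)^T.
$$

Then $Q-D=aa^T-(t^2-1)e_pe_p^T$ has at most one negative eigenvalue.

Given $b$, put $x=\sum_{i\le q}|b_i|$ and $w=(1-t|b_p|)_+\le1$. Since $b_i^2+\phi(b_i)\ge2|b_i|$,

$$
2K(\delta,b)\ge(w-x)_+^2+2x+1-w^2\ge1.
$$

As $f(0)=\frac12$, we get $\zeta(\delta)=\zeta_{L0}=\frac12$. Then (1) gives $\zeta_{300}\ge\frac14$.

For the block relaxation, let $v=(-t/q,\dots,-t/q,1)^T$. Let $P$ project onto the vectors whose last entry is zero and whose entries sum to zero. Put

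$$
b=z=\frac{e_p}t,\qquad C=\frac2t\,vv^T+\frac{4ts}{q^2}P,\qquad B=bb^T+C.
$$

Let $u$ have at most $s$ nonzero entries, and let $u'$ consist of its first $q$ entries. Then $u^TPu\ge\frac12\|u'\|_2^2$, and

$$
u_p^2\le2(v^Tu)^2+\frac{2t^2s}{q^2}\|u'\|_2^2\le t\,u^TCu.
$$

So $(B-e_pe_p^T/t)_{JJ}\succeq0$ whenever $|J|\le s$. The point $(b,e_pe_p^T/t,z)$ is a convex combination of $(e_p,e_pe_p^T,e_p)$ and the origin. Hence (4) holds for $|J|\le s$.

Finally, $a^Tb=1$, $Ca=0$ and $\operatorname{tr}C\le8/t$. The objective value is $\frac12(t^{-2}+\operatorname{tr}C+t^{-1})\le5/t$. ∎

*Remark 3.* Theorem 3 achieves relative error $\epsilon$ with a program of size $p^{O(1+\nu(\delta)/\epsilon)}$. Under the Gap Exponential Time Hypothesis [10, 22], no method can avoid exponential dependence on $\nu(\delta)/\epsilon$. We use the following standard consequence of that hypothesis: there are constants $d,\gamma,c_0>0$ such that the stability number $\alpha$ of a graph with $p$ vertices and maximum degree $d$ cannot be approximated within $\gamma p$ in time $O(2^{c_0p})$.

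Let $A$ be the adjacency matrix of such a graph. Fix $\epsilon$ so small that $s=2\epsilon/\gamma\le1/(3d)$. Specify an instance by

$$
Q=I+sA,\qquad X^Ty=e,\qquad y^Ty=e^TQ^{-1}e,\qquad \lambda=(1-s)/2.
$$

Then $\zeta_{LS}=0$, $\nu(e)\le sdp$ and $\zeta(e)=\zeta_{L0}\le p$. If the vertex set $J$ spans $m$ edges, then

$$
e^TQ_{JJ}^{-1}e=|J|-2sm+s^2(A_{JJ}e)^TQ_{JJ}^{-1}(A_{JJ}e)\le|J|-sm,
$$

because $\|A_{JJ}e\|_2^2\le2dm$ and $\|Q_{JJ}^{-1}\|\le\frac32$. Equality holds when $m=0$, and $|J|-m\le\alpha$. Hence $\zeta_{L0}=\frac12y^Ty-\frac s2\alpha$.

Any number in $[(1-\epsilon)\zeta(e),\zeta_{L0}]$ therefore determines $\alpha$ within $\gamma p$. For $c_1<c_0\gamma/(2d)$, such a number cannot be computed in time $2^{c_1\nu(e)/\epsilon}$ times a polynomial in the input size.

## 6 Conclusions

The dominance of semidefinite relaxation over concave regularization does not end where the regularized problem stops being convex. The relaxation of Dong, Chen and Linderoth handles penalties of nonconvexity zero exactly. For any design, level $r$ of the hierarchy above it handles penalties of nonconvexity $\nu$ with relative error $O(\nu/r)$, and this rate is tight. As a consequence, any fixed number of small or zero eigenvalues of $X^TX$ can be disregarded at polynomial cost.

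We have not optimized the constants, and the full hierarchy is too large for direct use at high levels. The proofs visit only a short random sequence of patterns, so it may be possible to generate the blocks as they are needed within a branch-and-bound method such as those of [5, 6]. Two further questions remain. Theorem 2 gives one distribution that is good against all penalties, and we do not know whether a single point can achieve the same rate. It would also be useful to know whether the higher levels improve the exact recovery guarantees that are available for the first level [9].
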